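# A Short Proof of the Large Deviation Principle for Dirichlet Process Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ganesh and O'Connell proved that, for a Dirichlet process prior of full support on a compact metric space, the posteriors satisfy a large deviation principle whenever the empirical measures of the data converge weakly. The rate function is the reversed relative entropy. We give a short, self-contained proof of their theorem, in which both bounds come from one linear change of variables. We also show by an example that the statement is false on the real line.

## 1 Introduction

Random elements $Y_n$ of a metric space satisfy the *large deviation principle* (LDP) with *rate function* $I$ if $I$ is lower semicontinuous with values in $[0,\infty]$ and, for all closed sets $F$ and open sets $U$,

$$\limsup_n \frac1n\log P(Y_n\in F)\le-\inf_F I,\qquad \liminf_n \frac1n\log P(Y_n\in U)\ge-\inf_U I .$$

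The *relative entropy* of two probability measures is

$$H(\mu|\nu)=\begin{cases}\int\log\frac{d\mu}{d\nu}\,d\mu,&\text{if }\mu\ll\nu,\\ \infty,&\text{otherwise.}\end{cases}$$

By Sanov's theorem, the empirical measures of an iid sample from $\mu$ satisfy the LDP with rate function $H(\cdot|\mu)$. Ganesh and O'Connell [6] found a Bayesian counterpart. If the sample space is compact, the prior is a Dirichlet process of full support, and the empirical measures converge to $\mu$, then the posteriors satisfy the LDP with rate function $H(\mu|\cdot)$.

Their proof first obtains an LDP on finite partitions, from the Gärtner–Ellis theorem and the contraction principle. It then lifts this to the space of measures by Varadhan's lemma, convex duality and a martingale argument for entropies. Perrault [8, Appendix C] follows the same route for more general sequences of parameters. Closely related LDPs were proved by Lynch and Sethuraman [7], by way of an LDP for the gamma process, and by Gamboa, Nagel and Rouault [5] for random spectral measures. The most economical argument of this kind that we know is that of Breuer, Simon and Zeitouni [1, Section 3], which treats the circle with no prior term. It uses partitions, Cramér's theorem, the contraction principle, the Dawson–Gärtner theorem and the convergence of discretized entropies.

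The proof below has no discretization and no intermediate LDP, and it quotes no theorem of large deviation theory. We write the posterior in terms of independent gamma weights, one for each observation and one for the prior, and we rescale those weights. The rate function appears as the exponential rate of the Jacobian.

Several ingredients are known. The representation of the posterior is standard, and the rescaling is a finite-dimensional version of the quasi-invariance of the gamma process [11]. The estimate behind our upper bound is a Chernoff bound familiar from work on bandit problems; see [10, Lemma 15] and [9, equation (2)]. Combining a change of measure with the law of large numbers is Cramér's method, and tilts by positive continuous functions underlie the exposed-point argument of [5]. Rescaling the weights of the observations by such a function reaches only measures carried by the support of $\mu$. The step we have not seen elsewhere is to multiply the weight of the prior by $n$ at the same time. The prior then supplies the rest of the target measure, to any given accuracy, with a probability that does not depend on $n$.

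## 2 The LDP

Let $\Omega$ be a compact metric space. Write $\mathcal M_+(\Omega)$ for the finite non-negative Borel measures on $\Omega$, with the weak topology, and $\mathcal M_1(\Omega)$ for the compact subset of probability measures. Put $m(f)=\int f\,dm$ and $|m|=m(\Omega)$, and let $gm$ be the measure with density $g$ relative to $m$. The set of strictly positive continuous functions on $\Omega$ is denoted $\mathcal C_+$.

A gamma variable of shape $s>0$ has density $z^{s-1}e^{-z}/\Gamma(s)$ on $(0,\infty)$, and one of shape $0$ is identically zero. For non-zero $\alpha\in\mathcal M_+(\Omega)$, the *Dirichlet process* $\mathcal D(\alpha)$ of Ferguson [3, 4] is the law on $\mathcal M_1(\Omega)$ characterized as follows. The masses of the cells $A_j$ of any finite Borel partition are distributed as independent gamma variables of shapes $\alpha(A_j)$, divided by their sum. If the prior is $\mathcal D(\alpha)$, the posterior given $x_1,\dots,x_n$ is $\mathcal D(\alpha+\sum_{i=1}^n\delta_{x_i})$.

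**Theorem 1** (Ganesh and O'Connell [6]) *Suppose that $\Omega$ is a compact metric space, that $\alpha\in\mathcal M_+(\Omega)$ has support $\Omega$, and that the points $x_1,x_2,\ldots\in\Omega$ satisfy*

$$L_n:=\frac1n\sum_{i=1}^n\delta_{x_i}\to\mu\quad\text{weakly}.$$

*Then the laws $\mathcal D(\alpha+\sum_{i=1}^n\delta_{x_i})$ satisfy the LDP in the weak topology of $\mathcal M_1(\Omega)$, with rate function $H(\mu|\cdot)$.*

**Corollary:** For $\Omega$ and $\alpha$ as above, the conclusion holds almost surely when the observations are iid with law $\mu$, because then $L_n\to\mu$ almost surely.

Set $a=|\alpha|$. Let $Q$ have law $\mathcal D(\alpha)$, let $Z$ be gamma of shape $a$, and let $W_1,W_2,\dots$ be exponential with mean one, all independent. Define

$$\gamma=ZQ,\qquad G_n=\gamma+\sum_{i=1}^nW_i\delta_{x_i},\qquad \mu_n=\frac{G_n}{|G_n|}. \tag{1}$$

When independent gamma variables are added, their shapes add, and the sum is independent of the proportions. So, for any finite Borel partition, the $\gamma(A_j)$ are independent gamma variables of shapes $\alpha(A_j)$, and the $G_n(A_j)$ are independent gamma variables of shapes $(\alpha+nL_n)(A_j)$. Hence $\mu_n$ has the posterior law.

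The vector $(Z,W_1,\dots,W_n)$ has density $z^{a-1}e^{-(z+w_1+\dots+w_n)}/\Gamma(a)$. Given constants $c_0,\dots,c_n>0$, condition on $Q$ and substitute $c_0z$ for $z$ and $c_iw_i$ for $w_i$. For every Borel set $B\subseteq\mathcal M_+(\Omega)$, this gives

$$P(G_n\in B)=c_0^a\,c_1\cdots c_n\;E\Big[e^{|G_n|-|G_n'|}\,1_{\{G_n'\in B\}}\Big],\qquad G_n':=c_0\gamma+\sum_{i=1}^nc_iW_i\delta_{x_i}. \tag{2}$$

We shall always take $c_i=g(x_i)$ for $1\le i\le n$, with $g\in\mathcal C_+$. Then $c_1\cdots c_n=e^{nL_n(\log g)}$, and $L_n(\log g)\to\mu(\log g)$ by hypothesis.

Three elementary facts will be used. None of them involves $n$ or the observations, and each is proved in a few lines in the appendix. The first is a form of the Donsker–Varadhan formula [2, Lemma 1.4.3], and the third is a form of Ferguson's support property [3, 4].

**Lemma 1** *For $\nu\in\mathcal M_1(\Omega)$, we have $H(\mu|\nu)=\sup\{\mu(\log g): g\in\mathcal C_+,\ \nu(g)<1\}$.*

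**Lemma 2** *Let $\nu\in\mathcal M_1(\Omega)$ satisfy $H(\mu|\nu)<\infty$, let $V$ be a neighbourhood of $\nu$ in $\mathcal M_+(\Omega)$, and let $\epsilon>0$. There exist $\sigma\in\mathcal M_+(\Omega)$ and $g\in\mathcal C_+$ with $\sigma+g\mu\in V$ and $\mu(\log g)\ge-H(\mu|\nu)-\epsilon$.*

**Lemma 3** *If $\alpha$ has support $\Omega$, then $P(\gamma\in O)>0$ for every non-empty open set $O\subseteq\mathcal M_+(\Omega)$.*

**Proof of Theorem 1:** For $g\in\mathcal C_+$, let $U_g$ be the open set $\{\nu\in\mathcal M_1(\Omega):\nu(g)<1\}$. Lemma 1 says that, for every real $t$,

$$\{\nu:H(\mu|\nu)>t\}=\bigcup_{g:\ \mu(\log g)>t}U_g. \tag{3}$$

In particular, $H(\mu|\cdot)$ is lower semicontinuous.

*Upper bound.* Apply (2) with $B=\mathcal M_+(\Omega)$ and $c_0=\min g$. On the event $\{\mu_n\in U_g\}$ we have $|G_n'|\le G_n(g)<|G_n|$, so the exponential in (2) exceeds one. Therefore

$$P(\mu_n\in U_g)\le(\min g)^{-a}\,e^{-nL_n(\log g)}. \tag{4}$$

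Let $F\subseteq\mathcal M_1(\Omega)$ be closed, and let $t<\inf_FH(\mu|\cdot)$. Since $F$ is compact, finitely many of the sets $U_g$ in (3) cover it. Summing (4) over these sets gives $\limsup_n\frac1n\log P(\mu_n\in F)\le-t$. Now let $t$ increase to $\inf_FH(\mu|\cdot)$.

*Lower bound.* Let $U\subseteq\mathcal M_1(\Omega)$ be open, let $\nu\in U$ satisfy $H(\mu|\nu)<\infty$, and let $\epsilon>0$. The set

$$V=\{m\in\mathcal M_+(\Omega):\ 0<|m|<1+\epsilon,\ \ m/|m|\in U\}$$

is open and contains $\nu$. Take $\sigma$ and $g$ from Lemma 2. Addition of measures is continuous, so there are open sets $O\ni\sigma$ and $O'\ni g\mu$ with $O+O'\subseteq V$. This time choose $c_0=n$, so that

$$G_n'=n(\gamma+R_n),\qquad R_n:=\frac1n\sum_{i=1}^ng(x_i)W_i\delta_{x_i}.$$

For continuous $f$, the variable $R_n(f)$ has mean $L_n(fg)\to\mu(fg)$ and variance at most $\|fg\|_\infty^2/n$. A basic weak neighbourhood involves only finitely many $f$, so $P(R_n\in O')\to1$ by Chebyshev's inequality. Likewise $|G_n|/n\to1$ in probability. By Lemma 3, the events

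$$S_n=\{\gamma\in O,\ \ R_n\in O',\ \ |G_n|>n(1-\epsilon)\}$$

thus satisfy $P(S_n)\to P(\gamma\in O)>0$. On $S_n$ we have $G_n'\in nV$, and hence $|G_n|-|G_n'|>-2n\epsilon$. So (2) gives

$$P(\mu_n\in U)\ \ge\ P(G_n\in nV)\ \ge\ n^a\,e^{nL_n(\log g)-2n\epsilon}\,P(S_n).$$

Consequently,

$$\liminf_n\frac1n\log P(\mu_n\in U)\ \ge\ \mu(\log g)-2\epsilon\ \ge\ -H(\mu|\nu)-3\epsilon .$$

Letting $\epsilon\to0$ and optimizing over $\nu\in U$ finishes the proof. ∎

The argument shows why the entropy is reversed. To move the posterior from $\mu$ to $\nu$, one multiplies the weight at $x_i$ by $g(x_i)$, where $g$ approximates $(d\mu/d\nu)^{-1}$. The total mass stays close to $n$, so on the exponential scale the only cost is the Jacobian $\prod_i g(x_i)$. Its logarithm is a sum over the observations, and so the integral in the rate function is taken against $\mu$.

## 3 Conclusion

Both bounds in Theorem 1 follow from the identity (2), with $c_0=\min g$ for the upper bound and $c_0=n$ for the lower bound. Ganesh and O'Connell ask whether the theorem extends to all Polish spaces, and observe that exponential tightness can fail there. The representation (1), which does not need compactness, shows that the statement itself can fail.

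Take $\Omega=\mathbb R$, let $\alpha$ be the standard Cauchy distribution, and let $x_i=1/i$. Then $\mu=\delta_0$ and $H(\mu|\nu)=-\log\nu(\{0\})$. Put

$$F=\bigcup_{k\ge1}F_k,\qquad F_k=\Big\{\nu\in\mathcal M_1(\mathbb R):\ \nu\big((-\tfrac1k,\tfrac1k)\big)\le\tfrac14,\ \ \nu\big([k,\infty)\big)\ge\tfrac38\Big\}.$$

Each $F_k$ is closed by the portmanteau theorem. A weakly convergent sequence is tight, so it meets only finitely many $F_k$. Hence $F$ is closed. Clearly $H(\mu|\cdot)\ge\log4$ on $F$.

None of $x_1,\dots,x_n$ lies in $(-1/n,1/n)$. Thus $\mu_n\in F_n$ whenever the two independent events

$$\{Z\ge W_1+\dots+W_n\}\qquad\text{and}\qquad\{Q([n,\infty))\ge3/4\}$$

both occur. Since $a=1$, the first has probability $Ee^{-(W_1+\dots+W_n)}=2^{-n}$. For the second, put $b=\alpha([n,\infty))=\pi^{-1}\arctan(1/n)$. The variable $Q([n,\infty))$ has the beta density

$$\frac{\sin\pi b}{\pi}\,y^{b-1}(1-y)^{-b}\ \ge\ \frac{\sin\pi b}{\pi}=\frac1{\pi\sqrt{n^2+1}},\qquad0<y<1.$$

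It follows that $P(\mu_n\in F)\ge2^{-n}/(4\pi\sqrt{n^2+1})$, and so

$$\liminf_n\frac1n\log P(\mu_n\in F)\ \ge\ -\log2\ >\ -\log 4\ \ge\ -\inf_FH(\mu|\cdot).$$

The upper bound fails for this closed set, so "compact metric" cannot be replaced by "Polish" in Theorem 1.

## A Proofs

Whenever $\mu\ll\nu$, we write $p=d\mu/d\nu$. Then $p>0$ $\mu$-almost everywhere and $H(\mu|\nu)=\mu(\log p)$. The negative part of $\log p$ is $\mu$-integrable, because $p\log p\ge-1/e$.

**Proof of Lemma 1:** Put $\Phi(g)=\mu(\log g)-\log\nu(g)$. Optimizing over constant multiples of $g$ shows that the supremum in the lemma equals $\sup_{\mathcal C_+}\Phi$. If $H(\mu|\nu)<\infty$, Jensen's inequality gives $\mu(\log(g/p))\le\log\mu(g/p)\le\log\nu(g)$. So $\Phi(g)\le H(\mu|\nu)$ in all cases.

For the reverse inequality we may use any Borel function $g$ with values in a compact subinterval of $(0,\infty)$. Indeed, such a function is an $L^1(\mu+\nu)$ limit of continuous functions with values in that interval, and their values of $\Phi$ converge to $\Phi(g)$. If $\mu\ll\nu$, take $g=\min(p,t)+1/t$. By monotone convergence,

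$$\Phi(g)\ge\mu(\log\min(p,t))-\log(1+1/t)\to H(\mu|\nu)\quad\text{as }t\to\infty.$$

Otherwise, choose a Borel set $A$ with $\nu(A)=0<\mu(A)$ and take $g=1+t1_A$. Then $\Phi(g)=\mu(A)\log(1+t)\to\infty$. ∎

**Proof of Lemma 2:** Let $\sigma$ be the restriction of $\nu$ to $\{p=0\}$. Let $h=1/p$ on $\{p>0\}$, and $h=0$ elsewhere. Then $\nu=\sigma+h\mu$, so $h\in L^1(\mu)$, and $\mu(\log h)=-H(\mu|\nu)$.

Given $0<\delta\le\epsilon$, choose a continuous $f\ge0$ with $\mu(|f-h|)\le\delta^2$, and set $g=f+\delta$. The logarithm is $(1/\delta)$-Lipschitz on $[\delta,\infty)$, so

$$\mu(\log g)\ \ge\ \mu(\log(h+\delta))-\delta\ \ge\ -H(\mu|\nu)-\epsilon.$$

The total variation norm of $\sigma+g\mu-\nu$ is $\mu(|g-h|)\le\delta+\delta^2$. Hence $\sigma+g\mu\in V$ when $\delta$ is small. ∎

**Proof of Lemma 3:** Finitely supported measures are dense in $\mathcal M_+(\Omega)$, so $O$ contains some $\rho=\sum_{j=1}^kq_j\delta_{y_j}$ with distinct $y_j$. Let $B_1,\dots,B_k$ be the open balls of radius $r$ about these points, with $r$ small enough that they are disjoint. Let $B_0$ be the rest of $\Omega$, and put $q_0=0$. If a measure $m$ satisfies

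$$|m(B_j)-q_j|<r\qquad(j=0,\dots,k), \tag{5}$$

then $|m(f)-\rho(f)|\le(k+1)r\|f\|_\infty+|\rho|\,\omega_f(r)$ for every continuous $f$, where $\omega_f$ is the modulus of continuity of $f$. So, for small enough $r$, condition (5) forces $m\in O$.

The $\gamma(B_j)$ are independent gamma variables. For $j\ge1$ their shapes are positive, since $\alpha$ has support $\Omega$, and so their densities are positive on $(0,\infty)$. Also $P(\gamma(B_0)<r)>0$, whether or not $\alpha(B_0)=0$. Thus $\gamma$ satisfies (5) with positive probability. ∎
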